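# Sequential Gradient Coding with Near-Optimal Load at Delay One

Claude

*Autonomous unpublished manuscript*

## Abstract

To recover a gradient exactly when any $s$ of $n$ workers may straggle, Gradient Coding (GC) must process every data point $s+1$ times. Sequential gradient coding allows each gradient a delay of $T$ rounds, but its known savings rely on temporal structure in the straggler pattern. We show that no such structure is needed and that $T=1$ is enough. Suppose $s/n$ is bounded away from one and an arbitrary set of $s$ workers straggles in every round. We construct a scheme with delay one and normalized load $s^{o(1)}/n$, in which each worker returns one gradient-sized vector per round. More generally, if the returned vectors are $b$ times shorter, the optimal load drops from $\frac bn(1+s/b)$ at delay zero to $\frac bn(1+s/b)^{o(1)}$ at delay one. The scheme is deterministic. It is exact over any fixed prime field and extends to fixed-point real gradients. Joint decoding of the two rounds is necessary: for $s=\Theta(n)$ and $b=1$, every scheme that decodes them separately has replication $\Omega(\sqrt{n/\log n})$.

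## 1 Introduction

A master wishes to obtain gradients $g(1),\ldots,g(J)$ with the help of $n$ workers, up to $s$ of which fail to respond in each round. If every gradient is due in the round in which it starts, the cost is known exactly. Each worker must process a fraction $(s+1)/n$ of the data (Tandon et al., 2017), or $(s+b)/n$ if its reply is $b$ times shorter than a gradient (Ye & Abbe, 2018). Thus, when a constant fraction of the workers may straggle, adding workers gives no further speedup.

Krishnan et al. (2023) allow $g(t)$ to finish in round-$(t+T)$. They reduce the load to at most $2/n$, provided that every straggler recovers within a known number of rounds. Their delay grows with that number. When all that is known is a bound $s$ on the stragglers in each round, their guarantee is again $(s+1)/n$. This leaves a basic question: *can delay by itself remove the factor $s+1$, without extra communication and without any assumption on how stragglers evolve?* We prove that one round of delay removes all but a subpolynomial part of it.

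### 1.1 Summary of contributions

Write $\sigma=2+s/b$.

- We introduce the Reweighted-Sequential Gradient Coding (RW-SGC) scheme (Sec. 3.2). It has delay one and load $\frac bn\sigma^{o(1)}$. Load $b/n$ is necessary even without stragglers, so this determines the computation–communication trade-off at every positive delay up to a subpolynomial factor.
- We extend the scheme to fixed-point gradients. We also show that delay $O(\log\log\sigma)$ gives load $O(b/n)$ (Sec. 3.3).
- We prove two lower bounds at delay one for $s=\Theta(n)$, both valid for nonlinear schemes (Sec. 4). Replication $\Omega(\log n)$ is always necessary. Replication $\Omega(\sqrt{n/\log n})$ is necessary if the second round only adds a correction to an estimate fixed in the first.

### 1.2 Related work

The closest work is Krishnan et al. (2023), whose setting we adopt. Coding gradients across time was studied earlier for packet losses by Krishnan et al. (2021). Cao et al. (2020) and Maßny et al. (2022) use feedback to adapt to the actual number of stragglers, which does not lower the worst-case load.

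Loads below $(s+1)/n$ are known when the guarantee is weakened. Examples are approximate recovery (Raviv et al., 2018), random stragglers (Wang et al., 2019), partial recovery (Sarmasarkar et al., 2021) and stale gradients (Su & Li, 2026). We know of no earlier scheme with load $o(s/n)$ that recovers every gradient exactly, from gradient-sized replies, against arbitrary stragglers in every round.

We borrow several tools. The distribution of coded pieces along an expander is due to Alon et al. (1995). We use the maps of Parvaresh & Vardy (2005), whose expansion was proved by Guruswami et al. (2009). Their use for evaluating polynomials (Lemma 3.3) comes from Umans (2008) and Bhargava et al. (2022).

Lemma 3.4 is a local testability statement. Related statements for products of expanders and cubical complexes appear in Lin & Hsieh (2022), Dinur et al. (2024) and Cohen et al. (2026). Its final greedy step follows Sipser & Spielman (1996). We need a system whose checks also span a Reed–Solomon code, and we prove the lemma directly.

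## 2 Sequential gradient coding setting

Logarithms are to base two. Job-$t$ is the computation of $g(t)$, the sum of the gradients at the $d$ points of a data set $\mathbf D$. These gradients are arbitrary vectors in $\mathbb F_p^\ell$, where $p$ is prime. Real gradients are treated in Sec. 3.3. As is usual, $d$ and $\ell$ are taken to be multiples of whatever integers the scheme requires.

*Data placement:* The data set is divided into chunks, and each worker stores some of them.

*Encoding:* In each round the master assigns a task to every worker, based on the past straggler sets. A task in round-$t$ consists of partial gradient computations for jobs $1,\ldots,t$. The worker returns a function of the partial gradients computed in that task. A scheme has *communication* $1/b$ if every task result has at most $\ell/b$ symbols.

*Decoding:* The master must output $g(t)$ exactly by the end of round-$(t+T)$. A scheme must work for every number of jobs $J$.

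*Normalized load:* A scheme has load $L$ if no task involves more than $Ld$ single-point gradients. We call $nL$ the *replication*.

### 2.1 Straggler model

We use the $s$-stragglers-per-round model: in each round, the results of an arbitrary set of at most $s$ workers are lost. Throughout, $\gamma\in(0,1)$ is fixed, $s\le(1-\gamma)n$, and $b$ is an integer with $1\le b\le n-s$. Implicit constants may depend on $\gamma$. We put

$$\sigma=2+s/b,\qquad \Psi_p=(\log\sigma)^{2/3}\,\bigl(\log(p\log\sigma)\bigr)^{1/3}.$$

**Remark 2.1.** The bursty and arbitrary straggler models of Krishnan et al. (2023) allow at most $\lambda$ stragglers in a round. Our results therefore apply to them with $s=\lambda$, whatever the burst and window lengths.

**Remark 2.2.** If each job depends on the previous one, a scheme with $T=1$ can start a job every second round. There is then no need to train several models concurrently.

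## 3 Sequential gradient coding schemes

### 3.1 Preliminaries

The first tool delivers most of a list of vectors in one round. Put $u=\lceil12b/\gamma\rceil$ and $N=\lfloor n/u\rfloor$.

**Lemma 3.1.** *Let $N\ge2/\gamma$ and let $r\ge3$ be an integer. A list of $N$ vectors in $\mathbb F_p^\ell$ can be assigned to the workers so that each worker computes at most $r$ of them and returns $\ell/(3b)$ symbols, and the master recovers all but at most $64N/(\gamma^2r)$ of them. Which vectors are recovered depends only on the straggler set.*

For the second tool, let $q$ and $\delta$ be powers of $p$, and let $e\ge2$ and $h\ge1$ satisfy $\epsilon:=e\delta h/q<1$. Put $Q=q^e$, $K=\delta^h$ and $X=\mathbb F_Q=\mathbb F_q(\theta)$. For $x\in X$, let $[x]\in\mathbb F_q[Y]$ be the polynomial of degree less than $e$ whose value at $\theta$ is $x$. For $a\in\mathbb F_q$, define

$$\Gamma_a(x)=\bigl([x],\,[x^\delta],\,\ldots,\,[x^{\delta^{h-1}}]\bigr)\big|_{Y=a}\in\mathbb F_q^h .$$

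These maps are $\mathbb F_p$-linear, because $\delta$ is a power of $p$.

**Lemma 3.2** (Guruswami et al., 2009). *Every $S\subseteq X$ with $|S|\le K$ satisfies*

$$\sum_{a\in\mathbb F_q}|\Gamma_a(S)|\ \ge\ \bigl(q-(e-1)(\delta-1)h\bigr)|S|\ \ge\ (1-\epsilon)q|S|.$$

**Lemma 3.3.** *For every $P\in\mathbb F_Q[Z]$ of degree less than $K$, there are functions $f_a:\mathbb F_q^h\to\mathbb F_Q$ such that $P(x)=\sum_af_a(\Gamma_a(x))$ for all $x\in X$.*

Lemmas 3.1 and 3.3 are proved in Appendix A.

### 3.2 Reweighted-sequential gradient coding (RW-SGC) scheme

*Scheme outline:* We label the chunks by the elements of $X$. In a job's first round, the workers compute sums of partial gradients over certain subsets of $X$, called cells. Stragglers cause a few of these sums to be lost. The cells are designed so that the master can still compute $\sum_xP(x)g_x(t)$ for every low-degree polynomial $P$ vanishing on a small known set $H_0$.

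In the second round, the chunks in $H_0$ are fully replicated. All other chunks are encoded again, after division by a polynomial that vanishes on $H_0$. The master chooses $P$ only when it has seen both straggler sets.

*Design parameters:* Let $\tau$ be the least power of $p$ with $\tau\ge384(\log\sigma)^7$. Set

$$j=\Bigl\lceil\bigl(\tfrac{\log\sigma}{\log\tau}\bigr)^{1/3}\Bigr\rceil,\qquad q=\tau^{j+1},\qquad \delta=\tau^j,\qquad e=2j^2,\qquad m=2j .$$

We describe the scheme when

$$n\le4(s+b),\qquad \sigma>\tau,\qquad N\ge\max\{2/\gamma,\ q^{4j+3}\}.\tag{1}$$

The other cases are handled in Appendix C. Let $h\ge1$ be the largest integer with $q^{h+4j+2}\le N$, and let $k=\lfloor K/6\rfloor$. Appendix A checks that

$$h<j^2,\qquad \epsilon\le\frac1{24m^3},\qquad N^2\le Q\le\sigma^{32},\qquad q^j=2^{O(\Psi_p)}.\tag{2}$$

*Data placement:* Divide $\mathbf D$ into $Q$ equal chunks indexed by $X$, all stored at every worker. Let $g_x(t)$ be the partial gradient of job-$t$ on chunk $x$. By grouping its coordinates, we regard it as a vector over $\mathbb F_Q$.

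*Projections:* Fewer than $q^{h+1}$ nonzero $\mathbb F_p$-linear functionals on $X$ factor through some $\Gamma_a$. For any family of nonzero functionals, some point of $X$ is annihilated by at most a $1/p$ fraction of the family. Hence we can greedily choose $(h+1)\log_pq$ points such that none of our functionals vanishes on all of them. Let $G$ be an $\mathbb F_p$-subspace of size $q^{h+1}$ containing these points.

Then $\Gamma_a(G)=\Gamma_a(X)$ for every $a$, so $\ker\Gamma_a$ contains a complement of $G$. Let $\pi_a:X\to G$ be the projection along such a complement. Since $\Gamma_a=\Gamma_a\circ\pi_a$, Lemmas 3.2 and 3.3 remain true with $\pi_a$ in place of $\Gamma_a$.

*Cells:* Write $X=G\oplus V_1\oplus\cdots\oplus V_m$ with $|V_i|\le q^j$, and correspondingly $x=y+v_1+\cdots+v_m$. For $\mathbf a\in\mathbb F_q^m$ and $I\subseteq\{1,\ldots,m\}$ with $|I|\le2$, let $\Pi(\mathbf a,I)$ be the partition of $X$ into the fibres of

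$$x\longmapsto\Bigl(y+\sum_{i=1}^m\pi_{a_i}(v_i),\ (v_i)_{i\in I}\Bigr).$$

A *cell* is a part of one of these partitions. We will use three facts.

1. There are at most $m^2q^m\cdot q^{h+1+2j}\le N$ cells, because $m^2\le q$.
2. Each cell contains at most a $q^{-h-1}$ fraction of $X$.
3. Every polynomial of degree less than $K$ is an $\mathbb F_Q$-linear combination of indicator functions of cells. This follows from Lemma 3.3, since $\Pi((a,\ldots,a),\emptyset)$ consists of the fibres of $\pi_a$.

For a function $z$ on $X$ and a cell $C$, write $z(C)=\sum_{x\in C}z(x)$. The next two lemmas are proved in Appendix B.

**Lemma 3.4.** *Let $A$ be an abelian group, and let $z:X\to A$ satisfy $z(C)\ne0$ for at most $k$ cells. Then some $z':X\to A$ with at most $2k$ nonzero values satisfies $z'(C)=z(C)$ for every cell $C$.*

**Lemma 3.5.** *For every set $\mathcal E$ of at most $k$ cells, there is a set $H(\mathcal E)\subseteq X$ of size at most $2k$ with the following property. Every polynomial of degree less than $K$ that vanishes on $H(\mathcal E)$ is a linear combination of indicators of cells outside $\mathcal E$.*

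*Task assignment:* To *deliver* the cell sums of a function on $X$ means to apply Lemma 3.1 to them with $r=\lceil64N/(\gamma^2k)\rceil$. At most $k$ sums are then lost.

---

**Algorithm 1.** Processing of job-$t$

1. **Round-$t$.** Deliver the cell sums of $x\mapsto g_x(t)$. Let $\mathcal E_0$ be the set of lost cells. Put $H_0=H(\mathcal E_0)$ and $R(Z)=\prod_{x\in H_0}(Z-x)$.
2. **Round-$(t+1)$.** Deliver the cell sums of $x\mapsto g'_x(t)$, where $g'_x(t)=g_x(t)/R(x)$ for $x\notin H_0$ and $g'_x(t)=0$ otherwise. Let $\mathcal E_1$ be the set of lost cells, and put $H_1=H(\mathcal E_1)$.
3. **Also in round-$(t+1)$.** Every worker computes $\sum_{x\in H_0}g_x(t)$ and returns its own piece of an $[n,3b]$ MDS encoding of this vector.
4. **Decoding.** Interpolate a polynomial $P$ of degree less than $4k$ with $P=0$ on $H_0$ and $P=1$ on $H_1\setminus H_0$. Output

$$\sum_{x\in X}P(x)\,g_x(t)\;+\;\sum_{x\in X}R(x)\bigl(1-P(x)\bigr)\,g'_x(t)\;+\;\sum_{x\in H_0}g_x(t).\tag{3}$$

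---

Thus a worker's task in round-$t$ consists of step 1 for job-$t$ and steps 2 and 3 for job-$(t-1)$.

**Theorem 3.1.** *In the $s$-stragglers-per-round model, there is a deterministic $\mathbb F_p$-linear scheme with delay $T=1$, communication $1/b$ and load*

$$L\ \le\ \frac bn\,2^{O(\Psi_p)} .$$

*Each worker stores at most a fraction $4(s+b)/n$ of the data. In particular, for fixed $p$ and $b=1$, the load is $s^{o(1)}/n$.*

The proof is in Appendix C.

**Remark 3.1.** The weights $1/R(x)$ deal with the overlap of $H_0$ and $H_1$. Without them, a point of $H_0\cap H_1$ would require both $P(x)=0$ and $P(x)=1$. With them, the polynomial used in the second round vanishes on $H_0$ automatically.

**Remark 3.2.** Construction and decoding take polynomial time, since $Q\le\sigma^{32}$ and the proofs of Lemmas 3.4 and 3.5 are algorithmic. For fixed $p$, the number of chunks is $Q=\sigma^{2+o(1)}$. For $b=1$, the storage is within a factor of four of optimal, because the same $s$ workers may straggle forever.

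### 3.3 Fixed-point gradients and longer delays

**Corollary 3.1.** *Suppose the gradients are integer vectors and every coordinate of $g(t)$ has absolute value less than $2^{\beta-1}$, where $\beta\ge2$. Exact recovery with delay one is possible with task results of $(\beta+O(\log\beta))\ell/b$ bits and load $\frac bn\,\beta\,2^{O(\Psi_\beta)}$. This load is $\frac bn\sigma^{o(1)}$ whenever $\beta=\sigma^{o(1)}$.*

**Corollary 3.2.** *Over $\mathbb F_p$, for every $T\ge1$, there is a scheme with delay $T$, communication $1/b$ and load $\frac bn\,2^{O(1+2^{-T}\Psi_p)}$. In particular, $T\ge\log\Psi_p$ gives load $O(b/n)$.*

Both are proved in Appendix D.

## 4 Near-optimality of the RW-SGC scheme

A scheme with delay one *decodes round by round* if its output for each job has the form $\hat g_1+\hat g_2$. Here $\hat g_1$ is computed at the end of the job's first round, and $\hat g_2$ is computed from the straggler sets and the results of the second round alone. This covers schemes that decode what they can and then recompute what is missing. The encoders and decoders may be nonlinear.

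**Theorem 4.1.** *Consider any scheme for the $s$-stragglers-per-round model. In parts 2 and 3, assume that $T=1$ and that $s\ge\alpha n$ for a fixed $\alpha>0$.*

1. *If the communication is $1/b$, then $L\ge b/n$, whatever the delay.*
2. *Even with unlimited communication, $nL=\Omega(\log n)$.*
3. *If the communication is $1$ and the scheme decodes round by round, then $nL=\Omega(\sqrt{n/\log n})$.*

The proof is in Appendix E. For $s=\Theta(n)$, $b=1$ and fixed $p$, the optimal replication is as follows.

| Delay and decoding | Lower bound | Upper bound |
|---|---|---|
| $T=0$ | $s+1$ | $O(n)$ |
| $T=1$, round by round | $\Omega(\sqrt{n/\log n})$ | $O(\sqrt n)$ (Appendix D) |
| $T=1$, joint | $\Omega(\log n)$ | $n^{o(1)}$ |
| $T\ge\log\log n$ | $1$ | $O(1)$ |

## 5 Conclusion

The replication factor $s+1$ of exact gradient coding is a consequence of requiring zero delay. With one further round it falls to $s^{o(1)}$, at the same communication per round and against arbitrary stragglers.

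The result is asymptotic. Our constants are large, and we make no claim about runtime on present-day clusters. Two questions remain open: whether replication $O(\log n)$ is achievable at delay one, and whether our bound can be attained by a scheme that is linear over $\mathbb R$.

## References

- N. Alon, J. Edmonds, M. Luby. Linear time erasure codes with nearly optimal recovery. FOCS, 1995.
- V. Bhargava, S. Ghosh, M. Kumar, C. K. Mohapatra. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. STOC, 2022.
- H. Cao, Q. Yan, X. Tang, G. Han. Adaptive gradient coding. arXiv:2006.04845, 2020.
- I. Cohen, I. Leigh, A. Reiner, A. Ta-Shma, E. Tzalik. Good quantum locally testable codes from lossless cubical complexes. arXiv:2610.00525, 2026.
- M. B. Cohen. Ramanujan graphs in polynomial time. FOCS, 2016.
- I. Dinur, T.-C. Lin, T. Vidick. Expansion of higher-dimensional cubical complexes with application to quantum locally testable codes. arXiv:2402.07476, 2024.
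- V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM 56(4), 2009.
- M. N. Krishnan, M. R. Ebrahimi, A. Khisti. Sequential gradient coding for straggler mitigation. ICLR, 2023.
- M. N. Krishnan, E. Hosseini, A. Khisti. Sequential gradient coding for packet-loss networks. IEEE J. Sel. Areas Inf. Theory, 2021.
- T.-C. Lin, M.-H. Hsieh. $c^3$-locally testable codes from lossless expanders. arXiv:2201.11369, 2022.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. FOCS, 2015.
- L. Maßny, C. Hofmeister, M. Egger, R. Bitar, A. Wachter-Zeh. Nested gradient codes for straggler mitigation in distributed machine learning. arXiv:2212.08580, 2022.
- F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS, 2005.
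- N. Raviv, I. Tamo, R. Tandon, A. Dimakis. Gradient coding from cyclic MDS codes and expander graphs. ICML, 2018.
- S. Sarmasarkar, V. Lalitha, N. Karamchandani. On gradient coding with partial recovery. arXiv:2102.10163, 2021.
- M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inf. Theory, 1996.
- X. Su, J. Li. Pipelined gradient coding. arXiv:2607.20739, 2026.
- R. Tandon, Q. Lei, A. Dimakis, N. Karampatziakis. Gradient coding: Avoiding stragglers in distributed learning. ICML, 2017.
- C. Umans. Fast polynomial factorization and modular composition in small characteristic. STOC, 2008.
- S. Wang, J. Liu, N. Shroff. Fundamental limits of approximate gradient coding. arXiv:1901.08166, 2019.
- M. Ye, E. Abbe. Communication-computation efficient gradient coding. ICML, 2018.

## Appendix A. Proofs of the preliminary statements

**Proof of Lemma 3.1.** Form $N$ teams of $u$ workers. Fewer than $u\le\gamma n/2$ workers are left over. Let $\phi_i$ be the fraction of non-stragglers in team $i$. The mean $\bar\phi$ of these fractions is at least $\gamma/2$.

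For every $r\ge3$, there is an $r$-regular bipartite multigraph on $N+N$ vertices whose biadjacency matrix $B$ has second singular value at most $2\sqrt{r-1}$ (Marcus et al., 2015). It can be found in polynomial time (Cohen, 2016). Identify its two sides with the vectors and the teams.

Encode each vector with an $[ru,3br]$ MDS code over an extension of $\mathbb F_p$. Along each of its $r$ edges, assign one coded piece to each worker of the adjacent team. Every worker then returns $r$ pieces of $\ell/(3br)$ symbols.

The singular value bound gives

$$\sum_v\bigl((B\phi)_v/r-\bar\phi\bigr)^2\le 4N/r .$$

Hence $(B\phi)_v/r\ge\gamma/4$ for all but at most $64N/(\gamma^2r)$ vectors $v$. For each such $v$, the master receives at least $\gamma ru/4\ge3br$ pieces and can decode. ∎

**Proof of Lemma 3.3.** By linearity, it suffices to treat $P=Z^\nu$, where $\nu=\sum_{i<h}\nu_i\delta^i$ and $0\le\nu_i<\delta$. The polynomial

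$$F_x=\prod_{i<h}[x^{\delta^i}]^{\nu_i}\in\mathbb F_q[Y]$$

has degree at most $(e-1)(\delta-1)h<q$. Lagrange interpolation gives $x^\nu=F_x(\theta)=\sum_{a\in\mathbb F_q}\lambda_aF_x(a)$, with coefficients $\lambda_a$ independent of $x$. Each $F_x(a)$ is a monomial in the coordinates of $\Gamma_a(x)$. ∎

**Proof of (2).** Since $\sigma>\tau\ge384$, we have

$$j\le2(\log\sigma/\log\tau)^{1/3}\le\log\sigma .$$

Thus $\tau\ge384j^7$ and $\sigma\le\tau^{j^3}\le\sigma^8$. Also $N\le4(s+b)/(12b)\le\sigma$.

From $q^h\le N\le\tau^{j^3}$ we get $h<j^2$. Consequently $\epsilon=eh/\tau\le1/(192j^3)=1/(24m^3)$. The number $Q=\tau^{2j^2(j+1)}$ lies between $\tau^{2j^3}\ge N^2$ and $\tau^{4j^3}\le\sigma^{32}$. Finally,

$$\log q^j\le2j^2\log\tau\le8(\log\sigma)^{2/3}(\log\tau)^{1/3}=O(\Psi_p),$$

because $\tau\le384p(\log\sigma)^7$. ∎

## Appendix B. Proofs of Lemmas 3.4 and 3.5

**Proof of Lemma 3.4.** Call a cell *active* if its sum is nonzero. Call the cells of $\Pi(\mathbf a,\emptyset)$ the *base cells* of $\mathbf a$. Let $w_I$ be the expected number of active cells of $\Pi(\mathbf a,I)$ for a uniformly random $\mathbf a$, and put $w=w_\emptyset$.

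*Claim. Suppose that some cell is active and that each partition has at most $K$ active cells. Then there are $x\in X$ and $c\ne0$ such that, for at least three quarters of all $\mathbf a$, the base cell containing $x$ has sum $c$.*

The claim implies the lemma. Subtracting $c$ from $z(x)$ changes one cell in each partition and lowers $w$ by at least $\frac34-\frac14=\frac12$. Initially $w\le k$, so this step can be performed at most $2k$ times. Throughout, each partition has at most $3k\le K$ active cells. The process therefore continues until no cell is active, and we take $z'$ to be the total amount subtracted.

We prove the claim in three steps.

*Step 1: collisions are rare.* For $i\in I$, each cell of $\Pi(\mathbf a,I)$ lies in a *parent* cell of $\Pi(\mathbf a,I\setminus\{i\})$. An active cell of $\Pi(\mathbf a,I)$ is *$(I,i)$-colliding* if another active cell of this partition has the same parent.

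The partition $\Pi(\mathbf a,I)$ does not depend on $a_i$. Indeed, its cells are the fibres of

$$x\longmapsto\bigl(\xi,\ (v_l)_{l\in I\setminus\{i\}}\bigr),\qquad \xi=y+\sum_{l\ne i}\pi_{a_l}(v_l)+v_i\ \in\ G\oplus V_i .$$

The label of the parent is obtained by replacing $\xi$ with $\pi_{a_i}(\xi)$.

Fix the coordinates of $\mathbf a$ other than $a_i$, and fix $(v_l)_{l\in I\setminus\{i\}}$. Let $S$ be the set of labels $\xi$ of the corresponding active cells, so that $|S|\le K$. At most $2(|S|-|\pi_{a_i}(S)|)$ of these cells collide. By Lemma 3.2, the mean of this quantity over $a_i$ is at most $2\epsilon|S|$. Hence the expected number of $(I,i)$-colliding cells is at most $2\epsilon w_I$.

Active cells that do not collide have distinct active parents, so $w_{I\setminus\{i\}}\ge(1-2\epsilon)w_I$. It follows that

$$w>0,\qquad w_{\{i\}}\le(1+4\epsilon)w,\qquad w_I\le2w .\tag{4}$$

*Step 2: most active base cells identify a point.* Call a base cell of $\mathbf a$ *dirty* if it contains an $(I,i)$-colliding cell for one of the $m^2$ pairs $(I,i)$. By Step 1, the expected number of dirty cells is at most $4m^2\epsilon w$.

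Let $C$ be a base cell that is not dirty. It contains at most one active cell of each $\Pi(\mathbf a,I)$. For $|I|=1$ this is the definition. For $|I|=2$, two active cells would have distinct active parents, and those parents would collide.

Suppose $C$ contains an active cell of some $\Pi(\mathbf a,I)$, with sum $c$. Then $z(C)=c$. So $C$ contains exactly one active cell of every $\Pi(\mathbf a,I)$, and all of these have sum $c$. In this case call $C$ *clean*.

In a clean cell $C$, the active cells with $I=\{i\}$ specify values $v_1,\ldots,v_m$. Exactly one point $x\in C$ has these coordinates. The active cell with $I=\{i,l\}$ also contains $x$, because both of its parents are active. We say that $\mathbf a$ *exhibits* the pair $(x,c)$.

Let $f(x,c)$ be the fraction of tuples $\mathbf a$ that exhibit $(x,c)$. Every active base cell is clean or dirty, so

$$\sum_{x,c}f(x,c)=\mathbb E[\#\text{clean cells}]\ge(1-4m^2\epsilon)w\ge\tfrac{11}{12}w .\tag{5}$$

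*Step 3: exhibited pairs persist when $\mathbf a$ changes.* Let $\mathbf a$ and $\mathbf a'$ agree outside coordinate $i$, and let $\mathbf a$ exhibit $(x,c)$. For every $I\ni i$ we have $\Pi(\mathbf a',I)=\Pi(\mathbf a,I)$. So the cell of $x$ in each of these partitions is active with sum $c$.

If the base cell of $\mathbf a'$ containing $x$ is not dirty, it is therefore clean. The point it exhibits lies in the same cell as $x$ for every $I=\{i,l\}$. It thus agrees with $x$ in all of $v_1,\ldots,v_m$, and so equals $x$.

Hence the pairs exhibited by $\mathbf a$ but not by $\mathbf a'$ give distinct active cells of $\Pi(\mathbf a',\{i\})$ inside dirty base cells of $\mathbf a'$. The number of such active cells is the total number of active cells of $\Pi(\mathbf a',\{i\})$ minus the number of clean cells of $\mathbf a'$. If $\mathbf a'$ is uniform, then (4) and (5) bound its expectation by $(4+4m^2)\epsilon w\le5m^2\epsilon w$.

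Now take two independent uniform tuples, and pass from the first to the second one coordinate at a time. Every intermediate tuple is uniform. Counting the pairs exhibited by the first tuple but not by the second gives

$$\sum_{x,c}f(x,c)\bigl(1-f(x,c)\bigr)\le5m^3\epsilon w\le\tfrac{10}{48}w .$$

If every $f(x,c)$ were less than $\frac34$, then (5) would make the left side at least $\frac{11}{48}w$. This contradiction proves the claim. ∎

**Proof of Lemma 3.5.** Let $\mathcal Z$ be the space of functions $z:X\to\mathbb F_Q$ with $z(C)=0$ for every cell $C\notin\mathcal E$. Let $z_1,\ldots,z_\nu$ be a basis of $\mathcal Z$. Apply Lemma 3.4 to the vector-valued function $(z_1,\ldots,z_\nu)$. We obtain functions $z'_i$ with the same cell sums as $z_i$, all supported on a single set $H(\mathcal E)$ of size at most $2k$.

Let $P$ have degree less than $K$ and vanish on $H(\mathcal E)$. Since $P$ is a linear combination of indicators of cells,

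$$\sum_xP(x)z_i(x)=\sum_xP(x)z_i'(x)=0\qquad\text{for every }i .$$

Thus $P$ lies in $\mathcal Z^\perp$, which is the span of the indicators of the cells outside $\mathcal E$. ∎

## Appendix C. Proof of Theorem 3.1

*Reduction to (1):* Suppose $n>4(s+b)$. Divide the workers into groups of size between $2(s+b)$ and $4(s+b)$. Give a group of size $n_1$ its own fraction $n_1/n$ of the data, and add the sums recovered from the groups. At most half of any group straggles in a round. A load of $\frac b{n_1}2^{O(\Psi_p)}$ within each group gives the claimed load overall. The storage bound also follows. We may therefore assume $n\le4(s+b)$.

There is always a *trivial scheme* with delay zero and load $1$. In it, every worker computes $g(t)$ and returns one piece of an $[n,b]$ MDS encoding. This meets the claimed bound whenever $n/b=2^{O(\Psi_p)}$, which covers the cases excluded by (1):

- If $\sigma\le\tau$, then $n/b\le4\sigma$ and $\log\sigma\le(\log\sigma)^{2/3}(\log\tau)^{1/3}=O(\Psi_p)$.
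- If $\sigma>\tau$ and $N<\max\{2/\gamma,q^{4j+3}\}$, then $n/b=O(N+1)=2^{O(\Psi_p)}$. This uses the bound on $q^j$ in (2), whose proof needs only $\sigma>\tau$.

We now assume (1) and use Algorithm 1.

*Computing $g(t)$:* Expression (3) equals $g(t)$. For $x\notin H_0$, the coefficient of $g_x(t)$ is $P(x)+(1-P(x))=1$. For $x\in H_0$, it is $P(x)+1=1$.

The master can compute each of the three sums in (3).

- The polynomial $P$ has degree less than $K$ and vanishes on $H_0$. By Lemma 3.5, the first sum is a linear combination of the cell sums received in step 1.
- The polynomial $R(1-P)$ has degree less than $6k\le K$. Its first factor vanishes on $H_1\cap H_0$, and its second on $H_1\setminus H_0$. By Lemma 3.5, the second sum is a linear combination of the cell sums received in step 2.
- The third sum is decoded from step 3, since $n-s\ge\gamma u\ge3b$.

*Communication and load:* Each of the three parts of a task returns $\ell/(3b)$ symbols, so the communication is $1/b$. The load satisfies

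$$L\le2r\,q^{-h-1}+2k/Q .$$

By the choice of $h$, we have $N<q^{h+4j+3}$, so $q^{-h-1}\le q^{4j+2}/N$. Since $h<j^2$, we have $K=q^h\tau^{-h}\ge q^{h-j}$. Together with $k\ge K/12$, this gives $r=O(q^{5j+3})$. Finally, $2k/Q\le N/N^2=1/N$. Therefore

$$L=O\bigl(q^{9j+5}/N\bigr)\le\frac bn\,2^{O(\Psi_p)},$$

where we used (2) and $1/N\le2u/n=O(b/n)$. ∎

## Appendix D. Proofs of Corollaries 3.1 and 3.2

**Proof of Corollary 3.1.** Take the primes in increasing order until their product first reaches $2^\beta$. There are at most $\beta$ of them. By Chebyshev's estimate each is $O(\beta)$, so their product is $O(\beta2^\beta)$.

Run the scheme of Theorem 3.1 modulo each of these primes simultaneously. The loads add, and so do the lengths of the task results. The Chinese remainder theorem determines $g(t)$ from its residues. ∎

**Proof of Corollary 3.2.** Say that $F\ge1$ is *achievable at delay $T$* if, for every integer $b'$ with $b\le b'\le n-s$, some scheme has delay $T$, communication $1/b'$ and load at most $Fb'/n$. We show that $c\sqrt F$ is then achievable at delay $T+1$, where $c\ge1$ depends only on $\gamma$.

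Fix $b'$ and define $N$ as in Sec. 3.1 using $b'$. If $N<2/\gamma$, the trivial scheme has load $O(b'/n)$. Otherwise $2b'\le n-s$, and we proceed as follows.

In a job's first round, split the data into $N$ equal parts and apply Lemma 3.1 to their sums. Enlarge the set of lost parts to exactly $\min\{N,\lfloor64N/(\gamma^2r)\rfloor\}$ parts. Starting in the next round, compute the sum over these parts using the scheme with delay $T$ and communication $1/(2b')$. Add to it the sums of the remaining parts.

The total communication is at most $1/(3b')+1/(2b')\le1/b'$. The load is at most

$$\frac rN+\frac{64}{\gamma^2r}\cdot\frac{2Fb'}n=\frac{b'}n\,O\Bigl(r+\frac Fr\Bigr).$$

Taking $r=\lceil\sqrt F\rceil+2$ proves the assertion.

By Theorem 3.1, some $F_1=2^{O(\Psi_p)}$ is achievable at delay one. By induction, $c^2F_1^{2^{1-T}}$ is achievable at delay $T$. ∎

Applying the same step once to the trivial scheme, for which $F=n$ is achievable, gives a round-by-round scheme with replication $O(\sqrt n)$.

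## Appendix E. Proof of Theorem 4.1

In this appendix $x$ denotes a single data point, and $\rho=nL$.

**Part 1.** Suppose there are no stragglers, and vary one single-point gradient of one job while fixing all others. The master must distinguish all $p^\ell$ of its values, so it is computed in at least $b$ tasks. Hence $Jdb\le(J+T)nLd$. Now let $J\to\infty$.

**Part 2.** In round-1, a point is assigned to at most $\rho$ workers on average. Call a point *uncovered* if all of these workers straggle. For job-1, every uncovered point must be assigned to more than $s$ workers in round-2. So any straggler set of size at most $s$ leaves at most a fraction $\rho/s$ of the points uncovered.

Let each worker straggle independently with probability $\alpha/2$. By Jensen's inequality, the expected uncovered fraction is at least $(\alpha/2)^\rho$. More than $s$ workers straggle with probability $e^{-\Omega(n)}$. Therefore $(\alpha/2)^\rho\le\rho/s+e^{-\Omega(n)}$, which forces $\rho=\Omega(\log n)$.

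**Part 3.** The proof is a sample compression argument in the style of Littlestone & Warmuth (1986). By part 1, we may assume that $1\le\rho\le\sqrt n$ and that $n$ is large. Set the gradients of all jobs other than job-1 to zero, and write $g_x$ for the gradient of job-1 at $x$. Let $W$ consist of $g(1)$ and all $n$ task results of round-1. It takes at most $p^{\ell(n+1)}$ values.

For $A\subseteq\mathbf D$, let $\operatorname{Det}(A)$ be the set of points $x\notin A$ such that $g_x$ is determined by $W$ and the gradients outside $A\cup\{x\}$. This set shrinks as $A$ grows. We need two facts about it.

*(i) In any sequence $x_1,x_2,\ldots$ of points, at most $n+1$ indices $i$ satisfy $x_i\in\operatorname{Det}(\{x_1,\ldots,x_{i-1}\})$.*

The points at these indices are distinct. Given $W$ and the gradients at all other points, their gradients can be recovered one at a time, starting with the last. The bound follows by counting the values of $W$.

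*(ii) Suppose the points of a set $U$ are assigned to at most $s$ workers in total in round-1. Then there is a set $E$ of density at most $\rho/s$ such that $U\subseteq\operatorname{Det}(A)$ for every $A$ disjoint from $E$.*

Let those workers straggle, and let $E$ be the set of points assigned to more than $s$ workers for job-1 in round-2. The difference $g(1)-\hat g_1$ is a function of $W$. It does not depend on $g_x$ for any $x\notin E$, because it equals $\hat g_2$ even when all workers assigned to $x$ in round-2 straggle. For $x\in U$, it equals $g_x$ plus a function of the other gradients in $E$. So $x\in E$, and $g_x$ is determined as required.

Now let $U$ consist of $\kappa=\lfloor s/(2\rho)\rfloor$ independent uniform points. Independently, draw $M=16(n+1)$ uniform points $x_1,\ldots,x_M$. Put $\mu=\lfloor2M\rho/s\rfloor$, which is at most $M/2$.

By Markov's inequality, the hypothesis of (ii) holds with probability at least $\frac12$. Given such a $U$, at most $\mu$ of the $x_i$ lie in $E$ with probability at least $\frac12$. Hence, with probability at least $\frac14$, some index set $B$ with $|B|\le\mu$ satisfies

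$$U\subseteq D_B:=\operatorname{Det}(\{x_i:i\notin B\}).$$

Fix $B$, and reveal the points $x_i$ with $i\notin B$ in order. Call a step a *hit* if the new point lies in $\operatorname{Det}$ of the previously revealed points. If $D_B$ has density greater than $\frac12$, then by monotonicity every step was a hit with conditional probability greater than $\frac12$. These probabilities sum to at least $4(n+1)$, whereas (i) allows at most $n+1$ hits. By Azuma's inequality, this event has probability $e^{-\Omega(n)}$.

If $D_B$ has density at most $\frac12$, it contains the independent sample $U$ with probability at most $2^{-\kappa}$. A union bound over $B$ gives

$$\tfrac14\le(M+1)^\mu\bigl(2^{-\kappa}+e^{-\Omega(n)}\bigr).$$

Since $\kappa\le n$, this implies $\kappa=O(1+\mu\log n)$. As $s\ge\alpha n$, we obtain $n/\rho=O(\rho\log n)$, that is, $\rho=\Omega(\sqrt{n/\log n})$. ∎
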